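# Training All Weights of a Network on the Sphere as a Regularization Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider one-hidden-layer networks on the sphere in mean-field scaling. The outer weights and the unit inner weights are trained together by gradient flow, on data with a deterministic $L^2$-error $\delta$. For the activation $\tanh$ and generic odd entire targets, we show that there is a residual level, independent of the width and the noise, below which the flow does not stall. If a randomly initialized flow passes this level in bounded time, then with overwhelming probability the discrepancy principle, with a large enough safety factor, stops it within time $O((\delta\log\frac1\delta)^{-2})$. The error in every $H^s$ is then $O(\delta\log^s\frac1\delta)$. Any width above a constant times $(\delta\log\frac1\delta)^{-2}$ suffices.

For uniform initialization the level is passed with overwhelming probability once the output scale exceeds a constant, which again depends on neither the width nor the noise. A version with weaker rates holds for a class of finitely smooth activations and generic smooth targets. The proof replaces the tangential cone condition by a volume argument.

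**Keywords:** ill-posed problems, neural networks, gradient flow, discrepancy principle, mean-field scaling.

**AMS Subject Classification:** 41A30, 47J06, 65J20, 68T07.

**Short Title:** Training All Weights with Noisy Data.

## 1 Introduction

Let $S$ be the unit sphere in $\mathbf R^{d+1}$, $d\ge1$, with its uniform probability measure, and let $\|\cdot\|$ denote the norm of $L^2(S)$. We want to recover a function $f$ and its derivatives by a network

$$F(\theta)(x)=\frac{\alpha}{n}\sum_{i=1}^n c_i\,\sigma(w_i\cdot x),\qquad \theta=(c_i,w_i)_{i\le n}\in(\mathbf R\times S)^n, \tag{1.1}$$

from data $f^\delta$ of which we only know that

$$\|f-f^\delta\|\le\delta. \tag{1.2}$$

The output scale $\alpha>0$ is independent of $n$ and $\delta$. Parameters are measured in the norm $|\xi|_n^2=\frac1n\sum_i|\xi_i|^2$. All of them are trained by the gradient flow

$$\dot\theta=F'(\theta)^*\big(f^\delta-F(\theta)\big), \tag{1.3}$$

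without a penalty or injected noise. The training is stopped at

$$T_\varepsilon=\inf\{t\ge0:\ \|f^\delta-F(\theta(t))\|\le\varepsilon\}. \tag{1.4}$$

The choice $\varepsilon=\tau\delta$ is the *discrepancy principle*.

Burger and Engl [3] treated the recovery of $f$ in $H^s$ from such data as an ill-posed problem, and proved stability estimates for networks with fixed inner weights. They left open both the case of trained inner weights and the analysis of iterative training as a regularization method. Penalized and greedy training were studied later in [5, 4]. Here we address the two questions together, for the flow (1.3) itself.

We describe the results for $\sigma(z)=\tanh(\beta z)$, $\beta>0$, the centered logistic sigmoid. The target has to be *admissible* (Definition 2.2). Every odd entire function becomes admissible after adding almost any linear function. For admissible $f$ we prove the following.

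1. There is a level $\varepsilon_0>0$, depending only on $d,\sigma,f$, with this property. Suppose that the initial weights are random, with bounded density per neuron and bounded mean square, and that the residual reaches $\varepsilon_0$ in bounded time. Then, outside an event of probability $\exp(-n)$, the discrepancy principle with large fixed $\tau$ terminates for all small $\delta$ and all $n\ge C(\delta\log\frac1\delta)^{-2}$. The error in $H^s$ is $O(\delta\log^s\frac1\delta)$ (Theorems 3.3 and 4.1).
2. For independent uniform initial weights and any fixed $\alpha\ge\alpha_0(d,\sigma,f)$, the level $\varepsilon_0$ is reached with overwhelming probability. In this case no assumption on the trajectory remains (Theorem 4.3).

No upper bound on $n$ is needed, since the stopping time alone regularizes.

Section 2 constructs useful tangent directions of the network. Section 3 combines them with Liouville's formula to bound the training time and the weights. Section 4 derives the error estimates.

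### 1.1 Iterative Regularization

The flow (1.3) is the continuous form of the nonlinear Landweber iteration. Its classical analysis [11, 20] rests on the tangential cone condition

$$\|F(\tilde\theta)-F(\theta)-F'(\theta)(\tilde\theta-\theta)\|\le\eta\|F(\tilde\theta)-F(\theta)\|.$$

Networks violate this condition. Exchanging two neurons is a small change in $|\cdot|_n$ which makes the right-hand side vanish, but in general not the left-hand side.

### 1.2 Kernel and Mean-Field Regimes

If $\alpha\to\infty$, for instance $\alpha=\sqrt n$, the flow can be compared with its linearization at the initial point [13, 9]. Discrepancy principles have been analyzed in this regime; see Nguyen and Mücke [15].

For fixed $\alpha$ the limit $n\to\infty$ remains nonlinear [7, 14]. The global optimality theorems of Chizat and Bach [7] and of Petit, Poon and Peyré [17] assume that the limiting flow converges, and they give no rate. Convergence below a threshold of the loss is known when the solution consists of finitely many neurons [6, 21].

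For targets with a distributed source, the closest work we know is that of Chizat, Colombo, Colombo and Fernández-Real [8]. It gives local polynomial rates for Sobolev-type kernels, including ReLU networks, at infinite width, with exact data and Sobolev regular densities. Our result allows finite width, noisy data and an analytic activation, and the initial law needs neither smoothness nor full support. It does not cover ReLU. Example 3.5 shows that it applies in cases where linearized training cannot converge.

### 1.3 Volume Arguments

We show that the flow (1.3) expands volume in parameter space whenever it is slow and the residual lies between the stopping level and $\varepsilon_0$. Only a limited amount of volume is available, so this cannot last long.

Several ingredients have predecessors. The Laplacian of a network loss was used to exclude local minima in [16]. Banerjee, Balasubramanian and Ghosal [2] obtained finite-particle rates for Stein variational gradient descent from the entropy of the joint law of the particles, and Lemma 3.1 is a pathwise relative of their argument. Estimating a transport term by the squared distance to the target is familiar from the modulated energy method [18].

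## 2 Network Approximation and Admissible Sources

We use standard facts on spherical harmonics [10]. Let $\Pi_\ell$ be the projector onto the space $\mathcal H_\ell$ of harmonics of degree $\ell$. The norm of $H^s(S)$ is given by

$$\|g\|_s^2=\sum_\ell\big(1+\ell(\ell+d-1)\big)^s\|\Pi_\ell g\|^2,$$

so that $\|g\|_1^2=\|g\|^2+\|\nabla g\|^2$. Let $X_1,\dots,X_J$ be the rotation fields $x_a\partial_b-x_b\partial_a$, $a<b$. They are divergence free, have length at most one and preserve each $\mathcal H_\ell$. Their squares add up to the Laplacian $\Delta$ of $S$. We write $X_0$ for the identity.

Assume $\sigma\in C^2[-1,1]$ and put $\phi_w(x)=\sigma(w\cdot x)$. Then $\Delta_w\phi_w=\Delta_x\phi_w$. Let $\kappa$ be a common bound for $\|\phi_w\|$, $\|\nabla_w\phi_w\|$ and $\|\Delta\phi_w\|$. With the integral operator $K\nu=\int_S\phi_w\,d\nu(w)$ we have

$$F(\theta)=K\mu_\theta,\qquad \mu_\theta=\frac\alpha n\sum_i c_i\delta_{w_i}.$$

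By the Funk–Hecke formula, $K$ multiplies $\mathcal H_\ell$ by a number $a_\ell$. It therefore extends to distributions and commutes with the $X_j$.

We assume that $I=\{\ell:a_\ell\ne0\}$ consists of all, all even, or all odd nonnegative integers. A function $g$ *has parity $I$* if $\Pi_\ell g=0$ for $\ell\notin I$. Throughout, $\sigma$ is of one of two types.

* **Type (E).** There are $\vartheta>0$ and $\Gamma\ge1$ such that $|a_\ell|\le C\exp(-\vartheta\ell)$ and $|a_\ell|\le\Gamma^{|\ell-\ell'|}|a_{\ell'}|$ for all $\ell,\ell'\in I$.
* **Type (P).** There is $q>0$ such that $|a_\ell|\asymp(1+\ell)^{-q}$ on $I$. In this case we fix $m\ge2$ with $\phi_w\in H^m(S)$.

Type (P) includes $\sigma(z)=|z|^3$ (cf. [1, Appendix D]) and the Green's functions of $(1-\Delta)^{q/2}$ with $q>d+4$. The sigmoid belongs to the first type.

**Lemma 2.1.** *For $\beta>0$, the function $\tanh(\beta z)$ is of type (E), with $I$ the odd integers.*

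*Proof.* Let $\lambda$ be the law of $w\cdot x$, and let $p_\ell$ be its orthonormal (Gegenbauer) polynomials. Then $a_\ell=p_\ell(1)^{-1}\int\sigma p_\ell\,d\lambda$ and $p_\ell(1)^2=\dim\mathcal H_\ell$. Moreover $zp_\ell=b_{\ell+1}p_{\ell+1}+b_\ell p_{\ell-1}$, where $p_{-1}=0$, $0<b_\ell\le1$ and $b_\ell\to\frac12$.

Write $p_\ell(\mathrm iy)=\mathrm i^\ell P_\ell(y)$. Then

$$b_{\ell+1}P_{\ell+1}=yP_\ell+b_\ell P_{\ell-1}, \tag{2.1}$$

so $P_\ell$ has nonnegative coefficients.

Let $\ell$ be odd and $y>0$. The polynomial $zp_\ell(\mathrm iy)/(\mathrm iy)-p_\ell(z)$ is divisible by $z^2+y^2$, and the quotient is orthogonal to $p_\ell$. Hence

$$\int\frac{z\,p_\ell(z)}{z^2+y^2}\,d\lambda=(-1)^{(\ell-1)/2}\frac{y}{P_\ell(y)}\int\frac{p_\ell(z)^2}{z^2+y^2}\,d\lambda .$$

The last integral lies between $(1+y^2)^{-1}$ and $y^{-2}$, and $y/P_\ell(y)$ is nonincreasing. Now use

$$\tanh(\beta z)=\frac2\beta\sum_{k\ge0}\frac{z}{z^2+y_k^2},\qquad y_k=\frac{(k+\frac12)\pi}{\beta}.$$

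All terms contribute to $a_\ell$ with the same sign, and $\sum y_k^{-2}<\infty$. Thus $|a_\ell|\asymp\big(p_\ell(1)P_\ell(y_0)\big)^{-1}$.

At $y=y_0$, relation (2.1) gives successively

$$P_{\ell+1}\ge yP_\ell,\qquad b_{\ell+1}P_{\ell+1}\le(y+y^{-1})P_\ell,\qquad b_{\ell+1}P_{\ell+1}\ge(y^2+b_\ell)P_{\ell-1}.$$

The first two inequalities bound the ratios $|a_{\ell+2}/a_\ell|$ from above and below. The third gives exponential decay. □

Our targets satisfy the source condition $f=Kh$ used in [3], with a source whose zeros are regular.

**Definition 2.2.** A function $f=Kh$, with $h$ real and of parity $I$, is *admissible* if the following holds.

* For type (P): $h\in C^\infty(S)$, and $X_0h,\dots,X_Jh$ have no common zero on $S$.
* For type (E): for some $R>\Gamma$, $h$ has a holomorphic extension to a neighbourhood of $\mathbf B_R=\{z\in\mathbf C^{d+1}:|z|\le R\}$, and $X_0h,\dots,X_Jh$ have no common zero on $\mathbf B_R\cap\mathcal Q$. Here $\mathcal Q=\{z:\sum z_a^2=1\}$.

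For type (E), every real entire $f$ of parity $I$ has an entire source. Indeed, $\|\Pi_\ell f\|$ decays faster than any geometric sequence, whereas division by $a_\ell$ and harmonic extension to a complex ball cost only geometric factors. For type (P), every smooth $f$ of parity $I$ has a smooth source. The condition on the zeros is generic:

**Lemma 2.3.** *Let $h$ be real, of parity $I$, and as regular as Definition 2.2 requires. Then $Kh+Y$ is admissible for almost every $Y\in\mathcal H_{\min I}$.*

*Proof.* Since $K$ is a nonzero multiple of the identity on $\mathcal H_{\min I}$, we may perturb $h$ instead.

If $\min I=0$, the excluded constants are the negatives of the critical values of $h$ on $S$, respectively on $\mathcal Q$. In the first case they form a null set by Sard's theorem. In the second case they are countable, since $h$ is locally constant on its analytic critical set.

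If $\min I=1$, suppose that $h+a\cdot z$ has a singular zero at a point $z$ of $S$ or $\mathcal Q$. Let $\partial h$ be the ambient gradient of an extension of $h$. Then $\partial h(z)+a$ is parallel to $z$, and consequently

$$a=\Psi(z):=\big(z\cdot\partial h(z)-h(z)\big)z-\partial h(z).$$

For type (P), the set $\Psi(S)$ is null in $\mathbf R^{d+1}$.

For type (E), the points of $\mathcal Q$ at which $\Psi$ is real form a real analytic set, hence a countable union of smooth manifolds. Since $\mathcal Q$ has complex dimension $d$, the range of the differential of $\Psi|_{\mathcal Q}$ lies in a complex hyperplane and cannot contain $\mathbf R^{d+1}$. Sard's theorem, applied on each of these manifolds, finishes the proof. □

From now on $f$ is admissible, and all constants may depend on $d,\sigma,f$ and $m$. We write

$$e=f-F(\theta),\qquad B=1+|c|_n .$$

**Lemma 2.4.** *For type (P) we have $\|e\|_m\le C(1+\alpha B)$. For type (E), if $s\ge0$, $0<\varrho\le\frac13$ and $\|e\|\le2\varrho$, then*

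$$\|e\|_s\le C_s(1+\alpha B)\,\varrho\log^s\tfrac1\varrho. \tag{2.2}$$

*Proof.* We have $e=K(h-\mu_\theta)$, and the measure $h-\mu_\theta$ has total variation $W\le C(1+\alpha B)$. This gives the first claim. It also gives $\|\Pi_\ell e\|\le W|a_\ell|(\dim\mathcal H_\ell)^{1/2}$. For type (E) and $N\ge1$ it follows that

$$\|e\|_s\le C_s\big(N^s\|e\|+W\exp(-\vartheta N/2)\big).$$

Take $N=\max\{1,\frac2\vartheta\log\frac1\varrho\}$. □

The next result says that a network which is close to $f$ has many tangent directions, wherever its neurons are located. For real $N\ge1$, let $E_N$ be the sum of the spaces $\mathcal H_\ell$ with $\ell\in I$ and $\ell\le N$.

**Proposition 2.5.** *There is $M\ge3$, depending only on $d,\sigma,f$, with the following property. Let either $g=\Delta f$ and $M_g=M$, or $g\in E_N$ and $M_g=M^N\|g\|$. Then for all $\alpha$, $n$ and $\theta$ there is a tangent vector $\xi$ at $\theta$ such that*

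$$|\xi|_n\le M_gB,\qquad \|g-F'(\theta)\xi\|\le M_g\|e\|_1. \tag{2.3}$$

*Proof.* We first find real functions $\chi_j$ of parity $I$ with

$$\sum_{j=0}^J\chi_jX_jh=1\quad\text{on }S. \tag{2.4}$$

For type (P), take $\chi_j=X_jh/\sum_l(X_lh)^2$.

For type (E), the functions $X_jh$ and $\sum z_a^2-1$ have no common zero in an open ball slightly larger than $\mathbf B_R$. By Cartan's Theorem B, finitely many holomorphic functions without a common zero on a ball generate the unit ideal [12, Chapter VII]. This gives (2.4) with $\chi_j$ holomorphic near $\mathbf B_R$. We symmetrize under complex conjugation and, if $I\ne\mathbf N_0$, keep the part of parity $I$. Both operations preserve (2.4).

Now write $g=Kk$, with $k=\Delta h$ or $k\in E_N$. Put

$$u_j=k\chi_j,\qquad \mathcal T\nu=\sum_{j=0}^Ju_jX_j\nu .$$

Then $\mathcal Th=k$, and the $u_j$ are even unless $I=\mathbf N_0$. Integration by parts shows that $K\mathcal T\mu_\theta=F'(\theta)\xi$, where

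$$\xi_i=\Big(c_i\big(u_0-\sum_{j\ge1}X_ju_j\big)(w_i),\ -\sum_{j\ge1}u_j(w_i)X_j(w_i)\Big).$$

Hence $|\xi|_n\le CB\max_j\|u_j\|_{C^1}$ and

$$g-F'(\theta)\xi=\sum_{j=0}^JK(u_j\nu_j),\qquad \nu_j=X_j(h-\mu_\theta).$$

Here $\|K\nu_j\|=\|X_je\|\le\|e\|_1$.

For $g\in E_N$, any fixed $C^l$-norm of $k$ is at most $C^N\|g\|$, because $|a_\ell|^{-1}$ grows at most geometrically on $I$. This proves the first part of (2.3). For the second part it suffices to show

$$\|K(u_j\nu)\|\le C_g\|K\nu\| \tag{2.5}$$

for all distributions $\nu$ with $K\nu\in L^2$, where $C_g=C$ for $g=\Delta f$ and $C_g=C^N\|g\|$ for $g\in E_N$.

For type (P), $\|K\nu\|$ is equivalent to the $H^{-q}$-norm of the part of $\nu$ of parity $I$. Multiplication by $u_j$ commutes with taking this part, and its norm on $H^{-q}$ is at most $C\|u_j\|_{C^{\lceil q\rceil}}$. This gives (2.5).

For type (E), let $p$ be a polynomial of degree at most $l$, which is even unless $I=\mathbf N_0$. Multiplication by $p$ changes harmonic degrees by at most $l$, so

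$$K(p\nu)=\sum_{|b|\le l}\ \sum_{\ell\in I}a_{\ell+b}\,\Pi_{\ell+b}(p\,\Pi_\ell\nu).$$

For fixed $b$ the terms are orthogonal. Therefore

$$\|K(p\nu)\|\le(2l+1)\Gamma^l\|p\|_{L^\infty(S)}\|K\nu\|. \tag{2.6}$$

The Taylor term of degree $l$ of a function holomorphic near $\mathbf B_R$ is $O(R^{-l})$ on $S$, and the Taylor series converges in $C^\infty(S)$. If $k=\Delta h$, expand $u_j$. If $k\in E_N$, expand $\chi_j$ and multiply each term by $k$. When $I\neq\mathbf N_0$, replace each resulting polynomial by its even part, which does not change the sum. Since $R>\Gamma$, summing (2.6) gives (2.5). □

## 3 Convergence Results

We use the notation

$$r=f^\delta-F(\theta),\qquad\rho=\|r\|,\qquad G=|F'(\theta)^*r|_n,\qquad\psi(\rho)=\rho\log\tfrac1\rho .$$

The function $\psi$ is increasing on $(0,\frac13]$. In coordinates, (1.3) reads

$$\dot c_i=\alpha\langle r,\phi_{w_i}\rangle,\qquad \dot w_i=\alpha c_i\langle r,\nabla_w\phi_{w_i}\rangle. \tag{3.1}$$

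Along this flow,

$$\tfrac{d}{dt}\tfrac12\rho^2=-G^2,\qquad|\dot\theta|_n=G. \tag{3.2}$$

The path up to time $t$ thus has length at most $\rho(0)\sqrt t$, and solutions exist for all $t\ge0$.

Volumes and densities on $(\mathbf R\times S)^n$ refer to the product of Lebesgue measure in each $c_i$ and the uniform probability measure in each $w_i$. The vector field (3.1) is $C^1$. Let $nD(\theta)$ be its divergence. Differentiating both $\phi_{w_i}$ and $r$, and using $\Delta_w\phi_w=\Delta_x\phi_w$, we obtain

$$D=\langle\Delta F(\theta),r\rangle-\frac{\alpha^2}{n^2}\sum_i\big(\|\phi_{w_i}\|^2+c_i^2\|\nabla_w\phi_{w_i}\|^2\big). \tag{3.3}$$

The first term has modulus at most $\kappa\alpha B\rho$. The subtracted term lies between $0$ and $\kappa^2\alpha^2B^2/n$.

**Lemma 3.1.** *Fix $f^\delta$, and let $\theta(0)$ be random with density at most $\Lambda^n$. With probability at least $1-\exp(-n)$,*

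$$\int_0^kD\,dt\le|c(k)|_n^2+\log\Lambda+2+\frac kn\qquad\text{for all }k=1,2,\dots \tag{3.4}$$

*Proof.* The map $\theta(0)\mapsto\theta(k)$ is injective. By Liouville's formula its Jacobian is $\exp(n\int_0^kD\,dt)$. A change of variables gives

$$\mathbf E\exp\Big(n\int_0^kD\,dt-n|c(k)|_n^2\Big)\le\Lambda^n\int_{\mathbf R^n}\exp\Big(-\sum c_i^2\Big)dc=(\Lambda\sqrt\pi)^n .$$

By Markov's inequality, (3.4) fails for a given $k$ with probability at most $\exp(-n-k)$. Sum over $k$. □

We now bound $D$ from below. The first estimate in the next lemma says that, where the flow is slow, the error must have high frequency.

**Lemma 3.2.** *Let $0<\rho\le M^{-4}$ and $\delta\le\rho/4$, and put $\gamma=(16\log M)^{-2}$. Then*

$$\|e\|_1^2\ge\gamma\,\psi(\rho)^2-\frac{B^2G^2}{\rho}, \tag{3.5}$$

$$D\ge\tfrac34\|e\|_1^2-(M^2+2)\rho^2-MBG-\delta\|e\|_2-\frac{\kappa^2\alpha^2B^2}{n}. \tag{3.6}$$

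*Proof.* For $g$ as in Proposition 2.5, the estimates (2.3) imply

$$|\langle g,r\rangle|\le M_g\big(BG+\rho\|e\|_1\big). \tag{3.7}$$

Define $N\ge1$ by $M^N=\rho^{-1/4}$, and let $g$ be the orthogonal projection of $r$ onto $E_N$. Then (3.7) gives $\|g\|\le M^N(BG+\rho\|e\|_1)$. Since $e$ has parity $I$ and $\|r-e\|\le\delta$, we also have $\|r-g\|\le\|e\|_1/N+\delta$. Thus

$$\tfrac34\rho\le M^NBG+\big(M^N\rho+N^{-1}\big)\|e\|_1 .$$

Multiplying by $N$ and using $NM^N\le M^{2N}=\rho^{-1/2}$, we get

$$\tfrac34N\rho\le\rho^{-1/2}BG+2\|e\|_1 .$$

As $N\rho=\psi(\rho)/(4\log M)$, squaring yields (3.5).

For (3.6), write

$$\langle\Delta F(\theta),r\rangle=\|\nabla e\|^2+\langle\Delta f,r\rangle-\langle\Delta e,f^\delta-f\rangle .$$

The first term equals $\|e\|_1^2-\|e\|^2\ge\|e\|_1^2-2\rho^2$. By (3.7), the second is at least $-MBG-\frac14\|e\|_1^2-M^2\rho^2$. The last has modulus at most $\delta\|e\|_2$. Insert these bounds into (3.3). □

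To treat both types together, let $\hat\delta=\delta$ for type (E) and $\hat\delta=\delta^{1-1/m}$ for type (P).

**Theorem 3.3.** *Let $f$ be admissible. There is $\varepsilon_0\in(0,\frac13]$, depending only on $d,\sigma,f$, with the following property. For every $\alpha>0$ and every positive integer $\Lambda$ there are constants $\tau_0\ge4$ and $C$, independent of $n$, $\delta$ and $f^\delta$, such that the statement below holds.*

*Let $f^\delta$ satisfy (1.2), and let $\theta(0)$ be random with density at most $\Lambda^n$. Outside an event of probability at most $\exp(-n)$, every trajectory with*

$$|c(0)|_n\le\Lambda,\qquad\rho(\Lambda)\le\varepsilon_0 \tag{3.8}$$

*satisfies*

$$T_\varepsilon\le\frac{C}{\psi(\varepsilon)^2},\qquad\int_0^{T_\varepsilon}|\dot\theta|_n\,dt\le C \tag{3.9}$$

*for all $\varepsilon>0$ with $\tau_0\hat\delta\le\varepsilon\le\varepsilon_0$ and $n\ge C\psi(\varepsilon)^{-2}$.*

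*Proof.* Choose $\varepsilon_0\le M^{-4}$ so small that

$$M^2+2\le\frac\gamma8\log^2\frac1{\varepsilon_0},\qquad\frac{8(4+M)}{\gamma\log(1/\varepsilon_0)}\le\frac1{16}. \tag{3.10}$$

This choice does not involve $\alpha$ or $\Lambda$. We work on the event (3.4). For both types the hypotheses imply $\delta\le\varepsilon/4$.

*Step 1: the initial phase.* Put $\rho_0=\|f\|+1+\kappa\alpha\Lambda$. On $[0,\Lambda]$ we have $\rho\le\rho_0$, the path has length at most $\rho_0\sqrt\Lambda$, and

$$B\le B_0:=1+\Lambda+\rho_0\sqrt\Lambda .$$

This proves (3.9) if $T_\varepsilon\le\Lambda$. Assume from now on that $T_\varepsilon>\Lambda$, and set

$$A=\log\Lambda+2+\Lambda+\kappa^2\alpha^2+\Lambda\big(\kappa\alpha B_0\rho_0+\kappa^2\alpha^2B_0^2\big),\qquad B_*=\max\{2B_0,\sqrt A\}.$$

Let $T\in[\Lambda,T_\varepsilon]$ be any finite time such that $B\le B_*$ on $[\Lambda,T]$. On this interval $\varepsilon\le\rho\le\varepsilon_0$.

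*Step 2: the available volume.* Apply (3.4) with $k=\lfloor T\rfloor\ge\Lambda$. On $[0,\Lambda]$, bound $D$ from below by (3.3). On $[k,T]$, use $D\le\kappa\alpha B_*\le B_*^2+\kappa^2\alpha^2$. The result is

$$\int_\Lambda^T\Big(D-\frac1n\Big)dt\le2B_*^2+A\le3B_*^2. \tag{3.11}$$

*Step 3: the noise.* We claim that, if $\tau_0$ is large in terms of $\alpha$ and $B_*$, then

$$\delta\|e\|_2\le\tfrac14\|e\|_1^2+\tfrac\gamma8\psi(\rho)^2\qquad\text{on }[\Lambda,T]. \tag{3.12}$$

For type (E), the estimate (2.2) and $\delta\le\rho/\tau_0$ give

$$\delta\|e\|_2\le C(1+\alpha B_*)\,\tau_0^{-1}\psi(\rho)^2.$$

For type (P) we have $\|e\|_1\ge\frac34\rho\ge\frac34\tau_0\delta^{(m-1)/m}$. Interpolation and Lemma 2.4 then give

$$\delta\|e\|_2\le\delta\,\|e\|_1^{\frac{m-2}{m-1}}\|e\|_m^{\frac1{m-1}}\le\Big(\frac4{3\tau_0}\Big)^{\frac m{m-1}}\big(C(1+\alpha B_*)\big)^{\frac1{m-1}}\|e\|_1^2 .$$

In both cases (3.12) follows.

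*Step 4: the volume used.* Choose the constant in the lower bound on $n$ so that

$$\frac{\kappa^2\alpha^2B_*^2+1}{n}\le\frac\gamma8\psi(\varepsilon)^2 .$$

In (3.6), estimate $\frac12\|e\|_1^2$ by (3.5) and keep $\frac14\|e\|_1^2$ for use in (3.12). Together with (3.10) this gives

$$D-\frac1n\ge\frac\gamma8\psi(\rho)^2-MB_*G-B_*^2\frac{G^2}\rho .$$

By (3.2), $G^2/\rho=-\dot\rho$, whose integral over $[\Lambda,T]$ is at most one. Let $L=\int_\Lambda^TG\,dt$. Then (3.11) yields

$$\int_\Lambda^T\psi(\rho)^2dt\le\frac8\gamma\big(4B_*^2+MB_*L\big). \tag{3.13}$$

*Step 5: the length of the path.* By (3.2),

$$G^2=\psi(\rho)^2\cdot\frac{-\dot\rho}{\rho\log^2(1/\rho)} .$$

The second factor is the derivative of $-1/\log(1/\rho)$, so its integral is at most $1/\log(1/\varepsilon_0)$. The Cauchy–Schwarz inequality, (3.13) and (3.10) now show that $x=L/B_*$ satisfies

$$x^2\le\frac{8(4+Mx)}{\gamma\log(1/\varepsilon_0)}\le\frac{\max\{1,x\}}{16}.$$

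Hence $L\le B_*/4$, and $B\le B_0+L\le\frac34B_*$ on $[\Lambda,T]$.

By continuity, $B$ cannot reach $B_*$ before $T_\varepsilon$. The above estimates therefore hold for every finite $T\in[\Lambda,T_\varepsilon]$. Finally, (3.13) gives

$$(T-\Lambda)\psi(\varepsilon)^2\le 8(4+M)B_*^2/\gamma.$$

Thus $T_\varepsilon$ is finite and (3.9) holds. □

Condition (3.8) concerns a fixed time interval and a fixed accuracy. It does not require the weights to stay near their initial values. For exact data we obtain a rate in both time and width.

**Corollary 3.4.** *In Theorem 3.3 let $\delta=0$. Outside the exceptional event, trajectories satisfying (3.8) obey*

$$\|f-F(\theta(t))\|\le\frac{C'}{\sqrt k\,\log k},\qquad k=\min\{t,n\}\ge2,$$

*with $C'$ independent of $t$ and $n$.*

*Proof.* For large $k$, apply the theorem with $\psi(\varepsilon)^2=C/k$ and use that $\rho$ is nonincreasing. For bounded $k$, use $\rho\le\rho_0$. □

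**Example 3.5.** We give an initialization for which Theorem 3.3 applies although linearized training fails. Let $\sigma$ be of type (P) and let $\alpha>0$ be arbitrary. Take any network $\sum_{j=1}^k\omega_j\phi_{v_j}$ within distance $\varepsilon_0/4$ of $f$. Initialize each of the $n$ neurons independently as follows:

* choose $j$ uniformly from $\{1,\dots,k\}$;
* choose $w_i$ uniformly in a small fixed cap around $v_j$;
* choose $c_i$ uniformly in the unit interval centered at $k\omega_j/\alpha$.

If the caps are small, the mean of $F(\theta(0))$ is within $\varepsilon_0/2$ of $f$. For a suitable $\Lambda$ the density bound holds, and for $\delta\le\varepsilon_0/4$ condition (3.8) holds with probability tending to one. The flow thus attains any accuracy as $n\to\infty$ and $\delta\to0$.

Now let $\zeta\ge0$, $\zeta\not\equiv0$, be smooth and even, and let it vanish near the caps. Then $K^{-1}(\zeta h)\in L^2(S)$ is orthogonal to $F(\theta(0))$ and to the range of $F'(\theta(0))$. Its inner product with $f$ is $\int\zeta h^2$, which is positive because the zero set of $h$ has no interior. The linearized network therefore stays a fixed distance away from $f$, for every $n$.

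## 4 Stability

Because the weights stay bounded, a small residual implies a small error in stronger norms.

**Theorem 4.1.** *For the trajectories and levels $\varepsilon$ covered by Theorem 3.3,*

$$\|f-F(\theta(T_\varepsilon))\|_s\le\begin{cases}C_s\,\varepsilon\log^s\frac1\varepsilon&\text{for type (E) and all }s\ge0,\\[2pt] C_s\,\varepsilon^{1-s/m}&\text{for type (P) and }0\le s<m,\end{cases} \tag{4.1}$$

*where $C_s$ is independent of $n$, $\varepsilon$, $\delta$ and $f^\delta$.*

*Proof.* At time $T_\varepsilon$ we have $\|e\|\le\varepsilon+\delta\le2\varepsilon$, and $B$ is bounded by (3.8) and (3.9). Apply Lemma 2.4. For type (P), interpolate between $L^2$ and $H^m$. □

It remains to verify (3.8) for an initialization that uses no information about $f$. We call the initialization *uniform* if all weights are independent, with $c_i(0)$ uniform on $[-1,1]$ and $w_i(0)$ uniform on $S$. The following argument is a linearization in the spirit of [9]. It is needed only down to the level $\varepsilon_0$, which does not depend on $\alpha$. This is why a fixed $\alpha$ suffices.

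**Proposition 4.2.** *There is $\alpha_0=\alpha_0(d,\sigma,f)$ with the following property. For each $\alpha\ge\alpha_0$ there are $n_0$ and $b>0$ such that, for uniform initialization, $n\ge n_0$ and $\delta\le\varepsilon_0/4$, we have $\rho(1)\le\varepsilon_0$ with probability at least $1-\exp(-bn)$.*

*Proof.* Let $h_\infty=\max_S|h|$ and $\alpha\ge h_\infty/\varepsilon_0$. Define $\theta^*$ by

$$w_i^*=w_i(0),\qquad c_i^*=c_i(0)+h(w_i(0))/\alpha .$$

Then $|c_i^*|\le2$. The function $F(\theta^*)$ is an average of $n$ independent terms with mean $f$ and norm at most $2\kappa\alpha$. Hence $\|F(\theta^*)-f\|$ has mean at most $2\kappa\alpha/\sqrt n$, and changing one neuron changes it by at most $4\kappa\alpha/n$. By the bounded differences inequality, $\|F(\theta^*)-f\|\le\varepsilon_0/8$ with the asserted probability. We work on this event.

Let $U=|\theta-\theta^*|_n^2$, with differences taken in $\mathbf R\times\mathbf R^{d+1}$. Then $U(0)\le h_\infty^2/\alpha^2\le\varepsilon_0^2$. We extend $F'(\theta)$ by zero to normal directions. The Taylor remainder of a single neuron is

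$$c^*\big[\phi_{w^*}-\phi_w-\nabla_w\phi_w\cdot(w^*-w)\big]+(c^*-c)\,\nabla_w\phi_w\cdot(w^*-w).$$

Consequently

$$\|F(\theta^*)-F(\theta)-F'(\theta)(\theta^*-\theta)\|\le C_0\alpha U,$$

where $C_0$ depends only on $d$ and $\sigma$. It follows that

$$\tfrac12\dot U=\langle F'(\theta)(\theta-\theta^*),r\rangle\le-\rho^2+\rho\big(\delta+\tfrac18\varepsilon_0+C_0\alpha U\big).$$

Require in addition that $\alpha\ge16C_0h_\infty^2/\varepsilon_0$, so that $C_0\alpha U(0)\le\varepsilon_0/16$.

Suppose that $\rho(1)>\varepsilon_0$. Then $\rho>\varepsilon_0$ on $[0,1]$. As long as $C_0\alpha U\le\varepsilon_0/8$, we have $\dot U\le-\rho^2<-\varepsilon_0^2$. So this bound on $U$ persists on $[0,1]$, and $U(1)<U(0)-\varepsilon_0^2\le0$. This is impossible. □

We can now state the regularization property without any hypothesis on the trajectory.

**Theorem 4.3 (Discrepancy Principle).** *Let $\sigma$ be of type (E), for example $\sigma(z)=\tanh(\beta z)$. Let $f$ be admissible and fix $\alpha\ge\alpha_0$. There are positive constants $\tau_0$, $C$, $b$ and $C_s$ such that the following holds.*

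*Let $\tau\ge\tau_0$ and $0<\delta\le\varepsilon_0/\tau$, let $f^\delta$ be any fixed data satisfying (1.2), and let*

$$n\ge C\big(\delta\log\tfrac1\delta\big)^{-2}.$$

*Then, with probability at least $1-2\exp(-bn)$ over the uniform initialization,*

$$T_{\tau\delta}\le C\big(\delta\log\tfrac1\delta\big)^{-2}$$

*and*

$$\|f-F(\theta(T_{\tau\delta}))\|_s\le C_s\,\tau\delta\log^s\tfrac1\delta\qquad\text{for all }s\ge0. \tag{4.2}$$

*For type (P) the same holds with $\hat\delta=\delta^{1-1/m}$ in place of $\delta$ in the stopping level, the smallness condition and the bounds on $n$ and on the time. The error is then at most $C_s(\tau\hat\delta)^{1-s/m}$ for $0\le s<m$.*

*Proof.* The uniform initialization has density at most $2^{-n}$ and satisfies $|c(0)|_n\le1$. For large $C$ we have $n\ge n_0$, so Proposition 4.2 gives (3.8) with $\Lambda=1$. Apply Theorems 3.3 and 4.1 with $\varepsilon=\tau\hat\delta$, noting that $\psi(\varepsilon)\ge\psi(\hat\delta)$. □

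By the Sobolev embedding theorem, (4.2) implies uniform convergence of the stopped networks and of each of their derivatives as $\delta\to0$.

No method can guarantee a better order than (4.2) on a neighbourhood of the source $h$. To see this, take a normalized $Y\in\mathcal H_\ell$, $\ell\in I$, with $\ell$ close to a small fixed multiple of $\log\frac1\delta$. For small $\delta$, the sources of $f$ and $f+\delta Y$ differ on $\mathbf B_{2R}$ by at most $\delta C^\ell\le\sqrt\delta$, so both targets are admissible. Both are compatible with the data $f^\delta=f$, and their distance in $H^s$ is at least $\delta\ell^s$.

## 5 Extensions

Point data can be handled by preprocessing. Suppose that $f$ is measured at the nodes of a positive quadrature rule of degree $2N$, with weighted $\ell^2$-error at most $\delta$. The discrete orthogonal projection onto polynomials of degree $N$ then differs from $f$ in $L^2$ by at most $\delta$ plus twice the error of best uniform polynomial approximation [19]. For type (E), a degree $N=O(\log\frac1\delta)$ gives noise level $2\delta$. Training on this projection therefore attains the rate (4.2) from $O(\log^d\frac1\delta)$ suitably placed measurements.

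Several questions remain open. Theorem 3.3 holds for every $\alpha$, but we have not shown that the uniform initialization satisfies (3.8) when $\alpha<\alpha_0$. We do not know whether the condition on the zeros of $h$ can be removed. We have not tracked the dependence of the constants on $d$ and $f$, and we do not claim that the required width is minimal.

The proof uses continuous time and the identity $\Delta_w\phi_w=\Delta_x\phi_w$. Discrete iterations, domains with boundary and unnormalized inner weights would need further arguments. The same is true of ReLU, which is not $C^2$, and of Gaussian basis functions, whose coefficients $a_\ell$ decay too fast for (2.6).
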